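# Uniqueness of the Two-Mode Network Equilibrium: A Topological Criterion for Single-Origin Two-Way Networks and a Sharp Congestion Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the logit mode split/assignment model in which buses are delayed by cars. For two-way networks with a single origin, we characterize by excluded Wheatstone bridges those in which the equilibrium is unique for all increasing link costs, bus services and demands. The characterization holds when the transit time coefficient is more than half the car time coefficient. For arbitrary networks, we prove uniqueness and global convergence of Florian's algorithm when an index computed from the bus links is at most 16. The method of successive averages then also converges if the link costs are Lipschitz. The constant 16 cannot be increased.

## Introduction

A planning model in which congested costs are fed back into travel choices is at equilibrium when the demand vector satisfies

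$$d=H(u(d)), \tag{1}$$

where $u(d)$ is obtained by assigning $d$ to the network. Fisk and Nguyen [1] proved that a solution exists, and that it is unique when $d-H(u(d))$ is strictly monotone (their Theorems 1 and 2). For the car/transit model of Florian [2], they showed that two iterative methods converge near the solution if certain derivatives of the origin/destination (O/D) costs are small (their Theorems 3 and 4; see also [3]). These hypotheses concern the output of the assignment, and they do not indicate on which networks uniqueness can actually fail.

The difficulty is that cars delay transit passengers while transit passengers delay nobody. The Jacobian of the two costs of a shared link has an indefinite symmetric part, so results that assume monotone link costs, such as the uniqueness theorem of Aashtiani and Magnanti [4], do not apply. Florian and Spiess [5] gave further sufficient conditions for uniqueness and for the convergence of diagonalization, and Cantarella [6] developed the fixed point approach for many modes and classes. Daganzo [7] observed that multimodal models with variable demand can have several equilibria. Marcotte and Wynter [8] obtained a convergent algorithm under nested monotonicity. D'Acierno, Montella and Gallo [9] stated a uniqueness condition for shared lanes, but verified it for logit demand only on test networks. More recently, Wang [10] found the sharp spectral threshold for logit fixed points with affine payoffs.

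A second line of work asks which networks have a unique equilibrium for all cost functions. Milchtaich [11] answered this for heterogeneous users on two-terminal networks, and Meunier and Pradeau [12] for rings with several O/D pairs. In those models a traveller loads the links whose costs he pays, which a bus passenger does not do. Topological tests for unique solvability are also known for circuits with controlled sources (Nishi and Chua [13]). We know of no exact criterion for the two-mode model.

We give one here for two-way networks with one origin and any number of destinations. Let $\rho$ be the ratio of the transit time coefficient to the car time coefficient.

- For $\rho\le1$, the equilibrium is unique, **with no restriction on congestion**, unless a Wheatstone bridge joins the origin to a destination, or joins two destinations while avoiding the origin (Theorem 1).
- This condition is also necessary for uniqueness for all data when $1/2<\rho<1$. For $\rho=1$ it is necessary and sufficient once cut edges are contracted. For $\rho>1$ no network has uniqueness for all data (Theorem 2).

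For arbitrary networks we then replace the hypotheses of [1] by a bound on the data of the bus links. The bound gives uniqueness, is best possible, and makes the convergence results global (Theorems 3 to 6).

## The Network Equilibrium Model

The network has directed links $\ell$ and O/D pairs $n=1,\dots,N$. Pair $n$ has total demand $D_n$, of which $d_n$ travels by car, so $d$ lies in $\mathcal D=\prod_n[0,D_n]$. The car cost $c_\ell$ of link $\ell$ is a positive, continuous, strictly increasing function of its car flow $f_\ell$. Its transit cost is $c_\ell(f_\ell)+\pi_\ell$. The penalty $\pi_\ell\in[0,\infty]$ is infinite when the link has no bus service, and each pair has a path of finite penalty.

Cars are assigned user optimally. The resulting link flow $f(d)$ is unique and continuous in $d$ [14]. Let $u_n(d)$ and $v_n(d)$ be the least car and transit path costs of pair $n$ at this flow. The car demand is

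$$H_n(d)=\frac{D_n}{1+\exp z_n(d)},\qquad z_n(d)=x_n+\beta_1u_n(d)-\beta_2v_n(d), \tag{2}$$

where $x_n$ is a constant and $\beta_1,\beta_2>0$. We put $\rho=\beta_2/\beta_1$. This is the model (10)–(11) of [1]. An equilibrium is a fixed point of $H$. One exists by Brouwer's theorem, and all lie in the interior of $\mathcal D$.

A *layout* is a network with a nonempty list of O/D pairs. Its *data* are the $c_\ell$, $\pi_\ell$, $x_n$ and $D_n\ge0$; pairs with $D_n=0$ are ignored. For given $\beta_1,\beta_2$, a layout has the *uniqueness property* if the equilibrium is unique for all data.

A layout is *two-way* if its links come in opposite pairs, which form the edges, or *roads*, of a connected loopless multigraph $G$. Each direction has its own cost and penalty. Reversing all links turns a single destination into a single origin, so results for the latter case cover the former.

A *theta* consists of three internally disjoint paths, its *branches*, between two nodes, its *poles*. A *Wheatstone bridge*, or simply *bridge*, between nodes $s$ and $t$ is a theta together with two disjoint paths, possibly of length zero. These lead from interior nodes of two different branches to $s$ and $t$, and otherwise avoid the theta. In a layout with single origin $o$, a bridge is *forbidden* if

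i) it joins $o$ to a destination, or

ii) it joins two destinations and does not contain $o$.

## Existence and Uniqueness Properties

### a) Networks without forbidden bridges

We shall linearize the model and treat it as an electrical circuit, using series and parallel reductions in the manner of Duffin [15] together with one further reduction for cycles.

Consider a loopless multigraph $\Gamma$ with a distinguished node $o$. Its edges are either roads or *demand edges*, every demand edge is incident with $o$, and the roads connect all nodes. In a subdivision of $K_4$, call the four nodes of degree three *corners* and the six paths between them *sides*. The following property will be maintained:

(P) Every subdivision of $K_4$ in $\Gamma$ has $o$ as a corner and contains at least two demand edges.

**Lemma 1.** Suppose that $G$ has no forbidden bridge and that every road lies on a simple path from $o$ to a destination. Add a demand edge from $o$ to the destination of each pair. The resulting graph satisfies (P).

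*Proof.* Let $Q$ be a subdivision of $K_4$ violating (P). If $Q$ has two demand edges, then $o$ is interior to a side, and $Q-o$ is a bridge of type ii). If $Q$ has exactly one demand edge, deleting it leaves a bridge of type i).

Suppose $Q$ has only roads. Take a simple path from $o$ to a destination that uses a road of $Q$, and let $y\ne y'$ be its first and last nodes on $Q$. It suffices to find a bridge between $y$ and $y'$ inside $Q$, since this extends to one of type i).

If $y$ and $y'$ lie on one side, delete the stretch between them. Otherwise we may assume that $y$ is interior to a side $aa'$ not containing $y'$. Let $bb'$ be the opposite side. If $y'$ is interior to $bb'$, take the theta formed by the other five sides than $aa'$, and join $y$ to $a$ along $aa'$. In the remaining cases delete the side $bb'$. ∎

We use a classical fact: a simple graph with at least four nodes and no subdivision of $K_4$ has two nonadjacent nodes of degree at most two ([16]; see also [17, §7.3]).

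**Lemma 2.** Let $\Gamma$ be simple and satisfy (P). Suppose it has nodes other than $o$, all of degree at least three. Then $\Gamma-o$ has a cycle $C$ and a node $b\in C$ such that every node of $C-b$ is incident with exactly two edges of $C$, one demand edge, and nothing else.

*Proof.* Take a component of $\Gamma-o$, and in it a node $y$ joined to $o$ by a road. Choose an end block $B$ of the component and a node $b\in B$ such that $B-b$ contains neither $y$ nor a cut node of the component. (If there is only one block, take $b=y$.) Then a path of roads joins $b$ to $o$ and avoids $B-b$. All edges at nodes of $B-b$ lie in $B$ or lead to $o$. These nodes therefore have degree at least two in $B$, so $B$ is 2-connected.

Suppose $B$ is not a cycle. Then it contains a theta. By (P), $B$ has no subdivision of $K_4$, so the interiors of different branches lie in different components of $B$ minus the poles. Since $B$ is simple, at least two interiors are nonempty. Let $X_1,X_2$ be their components.

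Each $X_i$ contains $b$ or a neighbour of $o$. If not, all nodes of $X_i$ have degree at least three in the graph induced by $X_i$ and the poles. Join the poles by an edge if they are not adjacent. The fact above gives a subdivision of $K_4$, and replacing the added edge by another branch gives one in $B$, which is impossible.

Consequently a path through $o$ joins the interiors of two branches and otherwise avoids the theta. This yields a subdivision of $K_4$ in which $o$ is not a corner, contrary to (P).

Thus $B$ is a cycle, and every node of $B-b$ is adjacent to $o$. Suppose one of these nodes were joined to $o$ by a road. That road, the path from $b$ to $o$, the edge from a third node to $o$, and $B$ would form a subdivision of $K_4$ with at most one demand edge. Hence $C=B$ has the required properties. ∎

For a function $p$ on the nodes and an edge oriented from $i$ to $j$, write $\nabla p=p_j-p_i$.

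**Lemma 3.** Let $\Gamma$ satisfy (P), and let $T$ be a spanning tree of roads. Let $\varphi$ be a circulation, and let $p,q$ be functions on the nodes with $p_o=q_o=0$. Suppose that

$$\nabla p=r\varphi,\quad \nabla q=r'\varphi\quad\text{on edges of }T,\qquad \varphi=g\nabla p+w\nabla q\quad\text{on other edges}. \tag{3}$$

The coefficients are nonnegative and may depend on the edge. Suppose also that $g=0$ on demand edges and $w=0$ on edges not incident with $o$. Then $p=q=0$ and $\varphi=0$.

*Proof.* The relations (3) do not depend on the orientations. We use induction on the number of edges. It is enough to prove $p=q=0$, for then $\varphi$ is a circulation supported on a tree.

*Parallel edges.* Merge two parallel edges and add their flows. The new edge is a road if either was. If neither is in $T$, add their coefficients. If one is in $T$, the new edge is in $T$, with $r$ and $r'$ divided by $1+gr+wr'$. We may therefore assume that $\Gamma$ is simple.

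*A node $i\ne o$ of degree one.* Its edge is in $T$ and has zero flow, so $p$ and $q$ agree at its two ends. Delete $i$.

*A node $i\neq o$ of degree two.* Replace its two edges by one with the same flow. If both are in $T$, add their coefficients. Otherwise exactly one is in $T$, and for the new edge

$$\varphi=g(\nabla p-r\varphi)+w(\nabla q-r'\varphi).$$

The new edge is thus outside $T$, with $g$ and $w$ divided by $1+gr+wr'$. It is a demand edge if the old non-tree edge was.

These operations preserve the restrictions on $g$ and $w$. They also preserve (P), because a subdivision of $K_4$ in the smaller graph lifts to one with the same corners and the same number of demand edges. In each case the conclusion for the smaller graph implies it for $\Gamma$.

*A cycle.* If none of these operations applies and $\Gamma$ has a node other than $o$, take $C$ and $b$ from Lemma 2. The tree contains all edges of $C$ but one, and on the exceptional edge $\varphi=g\nabla p$. The tree edges of $C$ form two arms starting at $b$, one possibly of length zero.

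Number the nodes of an arm $0,1,\dots,m$, starting at $b$. Let $\varphi_j$ be the flow from $j-1$ to $j$, and let $\varphi_{m+1}$ be the flow leaving $m$ by the exceptional edge. For $1\le j\le m$,

$$p_j=p_{j-1}+r_j\varphi_j,\qquad q_j=q_{j-1}+r'_j\varphi_j,\qquad \varphi_{j+1}=\varphi_j+w_jq_j. \tag{4}$$

Suppose $q_b\ge0$. If some $\varphi_j$ is positive, take the least such $j$. Then $q_{j-1}\ge0$: this is the assumption if $j=1$, and otherwise follows from $\varphi_j>\varphi_{j-1}$. By (4), all later flows on the arm, including $\varphi_{m+1}$, are positive.

Suppose now that $\varphi_1>0$ on one arm. Then $p$ is nondecreasing along that arm and increases strictly across the exceptional edge. So $p$ exceeds $p_b$ at the end of the other arm, and some flow on that arm is positive. Both arms then send positive flow into the exceptional edge, in opposite directions, which is absurd.

Hence $q_b\ge0$ implies $\varphi_1\le0$ on both arms. Changing all signs, $q_b\le0$ implies $\varphi_1\ge0$ on both arms. The net flow into $b$ from $C$ therefore equals $wq_b$ for some $w\ge0$.

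Replace $C-b$ by a demand edge from $o$ to $b$ with this coefficient and this flow. Property (P) is preserved, since the new edge stands for an old demand edge followed by an edge of $C$. By induction $p$ and $q$ vanish on the smaller graph. In particular $q_b=0$, so $\varphi_1=0$ on both arms, and (4) shows that $p$ and $q$ vanish on $C$. ∎

This leads to the main uniqueness result.

**Theorem 1.** If $\beta_2\le\beta_1$, every two-way single-origin layout without a forbidden bridge has the uniqueness property.

*Proof.* Delete all roads and nodes that lie on no simple path from $o$ to a destination, since neither mode uses them. Let $d^1$ and $d^2$ be equilibria.

*Step 1: reduction to a piecewise affine map.* Replace each $c_\ell$ by a positive, strictly increasing, piecewise affine function with finitely many pieces that agrees with it at $f_\ell(d^1)$ and $f_\ell(d^2)$. Replace infinite penalties by sufficiently large finite ones. The values of $f,u,v$ at $d^1$ and $d^2$ are unchanged.

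Put $y=u-\rho v$. As $H_n$ is a nonincreasing function of $y_n$, there is a diagonal matrix $W\ge0$ with $d^2-d^1=-W(y(d^2)-y(d^1))$. Let $[d]$ be the projection of $d\in\mathbb R^N$ on $\mathcal D$, and define

$$\Phi(d)=d+Wy([d]).$$

Then $\Phi(d^1)=\Phi(d^2)$. We show that $\Phi$ is one-to-one.

The user equilibrium conditions express the graph of $f$ as a finite union of polyhedra, so $f$ is piecewise affine. Finitely many hyperplanes therefore cut $\mathbb R^N$ into open cells, on each of which:

- the set $J=\{n:0<d_n<D_n\}$ is constant;
- $f([d])$, the link costs and $y([d])$ are affine;
- each link is either *used*, with positive flow throughout the cell and within one affine piece of its cost, or has zero flow throughout;
- one spanning tree $T$, directed away from $o$, consists of shortest transit paths throughout the cell.

*Step 2: the determinant on a cell.* Consider a variation $\delta$ of the coordinates in $J$. Let $p_i$ be the resulting variation of the least car cost from $o$ to $i$, for $i=o$ and the ends of used links.

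Every used link $i\to j$ lies on a shortest path from $o$. Its cost therefore varies by $p_j-p_i$ and its flow by $g(p_j-p_i)$, where $g>0$ is the reciprocal of its slope. Costs are positive, so at most one direction of a road is used.

Give each used road its conductance $g$. Attach the remaining nodes to the used subgraph by a forest of roads with $g=1$, and extend $p$ so that it is constant along this forest. Give all other roads $g=0$. Flow conservation now reads $L(g)p=\hat\delta$. Here $L(g)$ is the weighted Laplacian with the row and column of $o$ removed, and $\hat\delta_i$ is the sum of the $\delta_n$ with destination $i$. The roads of positive conductance connect all nodes, so $L(g)$ is nonsingular.

Define $q_o=0$ and $\nabla q=a\nabla p$ on the links of $T$, where $a=1-\rho$ on used links and $a=1$ on the others. For $n\in J$, the variation of $y_n$ is the value of $q$ at the destination of $n$. Let $Y(g)$ be the resulting $J\times J$ matrix. The Jacobian determinant of $\Phi$ on the cell is $\det(I+W_JY(g))$.

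Keep $a$ fixed and replace $g$ by $g^\varepsilon=g+\varepsilon$ on every road, where $\varepsilon>0$. Suppose that $\delta+W'Y(g^\varepsilon)\delta=0$ for a diagonal matrix $W'\ge0$, and let $p,q$ be the corresponding node functions. Put $\varphi=g^\varepsilon\nabla p$ on roads. On the demand edge of $n\in J$ put $\varphi=-\delta_n=W'_{nn}\nabla q$, and on the other demand edges put $\varphi=0$.

Then $\varphi$ is a circulation satisfying (3), with $r=1/g^\varepsilon$ and $r'=a/g^\varepsilon$. We have $r'\ge0$ because $\rho\le1$. Lemmas 1 and 3 give $\delta=0$.

Thus $\det(I+W'Y(g^\varepsilon))$ never vanishes for $W'\ge0$, and by continuity it is positive. Taking $W'$ large on a subset of $J$ and zero elsewhere shows that all principal minors of $Y(g^\varepsilon)$ are nonnegative. Letting $\varepsilon\to0$, the same holds for $Y(g)$. Expansion in principal minors gives $\det(I+W_JY(g))\ge1$.

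*Step 3: a standard degree argument* (cf. [18]). Since $\Phi(d)-d$ is bounded, $\Phi$ has degree one. Call a value *generic* if it is not in the image of the separating hyperplanes; such values are dense. Each preimage of a generic value has index $+1$, so there is exactly one.

Every value has finitely many preimages, because $\Phi$ is one-to-one on each closed cell. If $d^1\ne d^2$, surround them by disjoint closed balls containing no other preimage of $\Phi(d^1)$. On each ball the degree of $\Phi$ is constant for values near $\Phi(d^1)$. It is positive, since the ball contains preimages of generic values arbitrarily near $\Phi(d^1)$. Nearby generic values then have two preimages, a contradiction. ∎

The logit form entered only through the monotonicity of $H_n$ in $z_n$. The theorem also covers one-way streets, by giving the missing direction a prohibitive cost and no bus service.

### b) Networks with several equilibria

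**Lemma 4.** Suppose $z$ is affine near $d^\circ=D/2$, with Jacobian $Z$, and $\det(Z+\operatorname{diag}(4/D_n))<0$. Then for a suitable $x$ the equilibrium is not unique.

*Proof.* Choose $x$ so that $z(d^\circ)=0$. Since $H$ maps $\mathcal D$ into its interior, $d-H(d)$ has degree one on $\mathcal D$. It has a zero at $d^\circ$, with Jacobian $I+\operatorname{diag}(D_n/4)Z$ and hence index $-1$. So there is another zero. ∎

All our examples have affine costs. A directed path is *steep* if the slopes of its links add up to $\mu$. Every other link has slope $\varepsilon\mu$. A link is *slow* if its constant term is so large that no car uses it. Unless stated otherwise, links not mentioned are slow and have no bus service, and pairs not mentioned have $D_n=0$. When cars have two routes, the constant terms are chosen so that the routes carry equal flows at $d^\circ$.

In each example $Z=\beta_1\mu(Z_0+O(\varepsilon))$, where $Z_0$ is the Jacobian of $u-\rho v$ for $\mu=1$ and $\varepsilon=0$. If $\det Z_0<0$, Lemma 4 applies for small $\varepsilon$ and large $\mu$.

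**Theorem 2.** Consider a two-way layout with a single origin.

i) If $1/2<\rho<1$, it has the uniqueness property if and only if it has no forbidden bridge.

ii) If $\rho=1$, it has the uniqueness property if and only if it has no forbidden bridge after every cut edge of $G$ is contracted. Pairs whose destination merges with $o$ are dropped.

iii) If $\rho>1$, it does not have the uniqueness property.

*Proof.* For iii), let the cars and buses of one pair follow the same steep path. Then $Z_0=1-\rho<0$.

When $\rho=1$, a cut edge lies on all simple paths of a pair or on none. Its car cost cancels from $z$, and its penalty can be absorbed in $x$. Contracting it therefore does not affect the uniqueness property, and in ii) we may assume that $G$ has no cut edge. Sufficiency in i) and ii) now follows from Theorem 1.

For necessity, denote the poles of a forbidden bridge by $b,b'$, and the nodes where its two end paths leave the theta by $a,a'$. Routes below follow the paths of the bridge.

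*A bridge from $o$ to $t$.* Let $a$ lead to $o$ and $a'$ to $t$. Cars use $o\,a\,b\,a'\,t$ and $o\,a\,b'\,a'\,t$. The paths $ab$ and $b'a'$ are steep, and $bb'$ is slow. The only bus route is $o\,a\,b\,b'\,a'\,t$. Additional cars divide equally between their two routes, while the bus traverses both steep paths. Hence

$$Z_0=\tfrac12-\rho<0. \tag{5}$$

*A bridge between destinations $s$ and $t$, avoiding $o$.* Let $a$ lead to $s$ and $a'$ to $t$. We may assume there is no bridge from $o$ to a destination. Then every path from $o$ first meets the given bridge at a pole, since any other first meeting point produces a bridge from $o$ to $s$ or $t$. Take such a path, ending at $b$, say.

Cars to $t$ use $o\,b\,a'\,t$. Cars to $s$ use $o\,b\,a\,s$ and $o\,b\,a'\,b'\,a\,s$. The paths $ob$, $ba'$ and $b'a$ are steep, and $bb'$ is slow. The bus routes are $o\,b\,a'\,t$ and $o\,b\,b'\,a\,s$.

Let the car demands vary by $\delta_s,\delta_t$. For $\mu=1$ and $\varepsilon=0$, equality of the two car costs to $s$ makes the flow on $b'a$ vary by $-\delta_t/2$. Therefore

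$$\delta u_s=\delta_s+\delta_t,\qquad \delta u_t=\delta v_t=\delta_s+\tfrac32\delta_t,\qquad \delta v_s=\delta_s+\tfrac12\delta_t.$$

This gives $\det Z_0=(1-\rho)(\tfrac12-\rho)$, which is negative in case i).

In case ii), Menger's theorem supplies two edge-disjoint paths from $o$ to the bridge, each stopped at its first meeting with it. They end at the same pole. Otherwise, follow the first backwards from $b$ until it meets the second, and then follow the second to $b'$. This path could replace the branch $bb'$, and would give a bridge from $o$ to $t$.

Modify the last example by sending cars along the first path, which is steep, and buses along the second, which is slow. Now $\delta v_s=-\delta_t/2$ and $\delta v_t=\delta_t/2$. Thus $Z_0$ has rows $(1,\tfrac32)$ and $(1,1)$, and $\det Z_0<0$. ∎

The restriction to a single origin cannot be dropped. Take the two-way ring on nodes $1,\dots,6$, which contains no theta, with pairs $(1,3)$, $(4,6)$ and $(2,5)$. Make the two links between 3 and 4 the only slow ones, and make $2\to3$, $4\to5$ and $1\to6$ steep. Provide buses everywhere except on $1\to2$ and $5\to6$, with a very large penalty on $1\to6$. The bus of each pair then goes round the ring in the direction opposite to its cars, and

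$$Z_0=\begin{pmatrix}1&0&-\rho\\0&1&-\rho\\-\rho&-\rho&1\end{pmatrix}.$$

The determinant $1-2\rho^2$ is negative for $\rho>1/\sqrt2$.

### c) Arbitrary networks

We now allow any directed network and any O/D pairs. For each link with bus service, suppose that $c_\ell$ has a Lipschitz constant $K_\ell>0$ on the flows $f_\ell(d)$, $d\in\mathcal D$. For a choice $P=(P_1,\dots,P_N)$ of one simple transit path per pair, define

$$A(P)_{nm}=\sqrt{D_nD_m}\sum_{\ell\in P_n\cap P_m}K_\ell,\qquad \Lambda=\frac{\beta_2^2}{\beta_1}\max_P\lambda_{\max}(A(P)). \tag{6}$$

Let $Q_\ell$ be the total demand of the pairs having a transit path through $\ell$. Bounding the eigenvalue by the row sums of the similar matrix with entries $D_m\sum_{\ell\in P_n\cap P_m}K_\ell$ gives

$$\Lambda\le\frac{\beta_2^2}{\beta_1}\max_{n,P_n}\sum_{\ell\in P_n}K_\ell Q_\ell .$$

No slope of a link without buses appears in these expressions.

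We use the dual norms $\|d\|^2=\sum_n d_n^2/D_n$ and $\|z\|_*^2=\sum_nD_nz_n^2$. Write $\Delta$ for the difference between values at two points of $\mathcal D$. The remaining results rest on the condition that, for constants $\eta,\gamma\ge0$ and all such pairs of points,

$$\|\beta_2\Delta v\|_*\le4\eta\|\Delta d\|+(\gamma\,\beta_1\Delta u\cdot\Delta d)^{1/2}. \tag{7}$$

We put $\kappa=\eta+\gamma/16$.

**Lemma 5.** We have $\Delta u\cdot\Delta d\ge0$, and (7) holds with $\eta=0$ and $\gamma=\Lambda$.

*Proof.* Let $c^i$ be the link cost vector at $d^i$, for $i=1,2$. User optimality gives $c^i\cdot f^j\ge u^i\cdot d^j$, with equality for $i=j$. Hence

$$\Delta u\cdot\Delta d\ge\sum_\ell\Delta c_\ell\Delta f_\ell\ge\sum_{\pi_\ell<\infty}(\Delta c_\ell)^2/K_\ell\ge0. \tag{8}$$

The number $\Delta v_n$ lies between the cost changes of the two transit paths that are optimal at $d^1$ and at $d^2$. One of these paths, $P_n$, therefore satisfies $|\Delta v_n|\le|\sum_{\ell\in P_n}\Delta c_\ell|$.

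Let $B$ have entries $\sqrt{D_nK_\ell}$ for $\ell\in P_n$ and zero otherwise. Then $BB^{\mathsf T}=A(P)$, so

$$\|\Delta v\|_*^2\le\lambda_{\max}(A(P))\sum_{\pi_\ell<\infty}(\Delta c_\ell)^2/K_\ell.$$

Combine this with (8). ∎

Condition (7) also holds with $\gamma=0$ and $\eta=\frac14\max_nD_n$ times the Euclidean Lipschitz constant of $\beta_2v$. In that case $\kappa<1$ is the hypothesis of Theorem 4 of [1], taken uniformly on $\mathcal D$ with the factor $L_n=d_n(D_n-d_n)/D_n^2$ at its largest value $1/4$.

Introduce the entropy function

$$E(d)=\sum_n\Big[d_n\log\frac{d_n}{D_n}+(D_n-d_n)\log\Big(1-\frac{d_n}{D_n}\Big)\Big].$$

The equilibria are the zeros of $F=z+\nabla E$. The second derivative of the $n$th term is $D_n/(d_n(D_n-d_n))$, which exceeds $4/D_n$ except at one point.

**Theorem 3.** If (7) holds with $\kappa\le1$, and in particular if $\Lambda\le16$, then $F$ is strictly monotone and the equilibrium $d^*$ is unique.

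*Proof.* Put $\sigma^2=\beta_1\Delta u\cdot\Delta d$ and $\delta=\|\Delta d\|>0$. By (7),

$$\Delta z\cdot\Delta d\ge\sigma^2-\sqrt\gamma\,\sigma\delta-4\eta\delta^2\ge-4\kappa\delta^2. \tag{9}$$

Since $\Delta(\nabla E)\cdot\Delta d>4\delta^2$, we obtain $\Delta F\cdot\Delta d>4(1-\kappa)\delta^2\ge0$. ∎

**Theorem 4.** For all $\beta_1,\beta_2>0$ and $\Lambda_0>16$, there is a model with affine costs, $\Lambda<\Lambda_0$ and more than one equilibrium. If $\beta_1=\beta_2$, such data exist on every two-way layout in which some O/D pair is joined by a bridge.

*Proof.* In the example leading to (5), with $\rho=1$ and total demand $D$, we have $\Lambda=\beta_1D\mu(2+O(\varepsilon))$. Lemma 4 applies when $\beta_1D\mu(\tfrac12+O(\varepsilon))>4$. This proves the second statement.

For the first, choose positive integers $i,j$ with $\xi=i/j$ so close to $\rho/2$ that $\Lambda_0(\rho\xi-\xi^2)>4\rho^2$. Take a one-way ring of $N>\max(i,j)$ identical links, each with slope $\mu$ and bus service. Pair $n$ has demand $D$ and travels from ring node $n$ to a sink of its own. That sink is entered from node $n+i$ by a link without buses, and from node $n+j$ by a slow link with buses. These links have slope $\varepsilon\mu$, and the data are the same for all $n$.

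The matrix in (6) is a nonnegative circulant, so $\Lambda=\beta_1\rho^2D\mu(j^2+\varepsilon)$. The map $H$ preserves the diagonal $d_1=\dots=d_N$, along which each $z_n$ has slope $\beta_1\mu(i^2+\varepsilon-\rho ij)$. The argument of Lemma 4 on this diagonal gives several equilibria if

$$\beta_1D\mu(\rho ij-i^2-\varepsilon)>4.$$

This holds for small $\varepsilon$, with $\mu$ chosen so that $\Lambda$ is just below $\Lambda_0$. ∎

## Solution methods

We consider the two methods analysed in [1], the first in averaged form. Neither needs derivatives or matrix inversion.

In Florian's algorithm, transit costs are frozen at their current values and an elastic demand assignment is solved:

$$x+\beta_1u(d^{k+1})+\nabla E(d^{k+1})=\beta_2v(d^k). \tag{10}$$

This equation has a solution by Brouwer's theorem, and only one because its left side is strictly monotone.

**Theorem 5.** If (7) holds with $\kappa\le1$, the sequence (10) converges to $d^*$ from every $d^0\in\mathcal D$. If $\kappa<1$, then $\|d^k-d^*\|=O(\theta^k)$, where

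$$\theta=\tfrac12\eta+\tfrac14\sqrt{4\eta^2+\gamma}<1.$$

In particular, the algorithm converges globally whenever $\Lambda\le16$, and with rate $\sqrt\Lambda/4$ when $\Lambda<16$.

*Proof.* Define

$$\delta_k=\|d^k-d^*\|,\qquad \sigma_k^2=\beta_1(u(d^k)-u(d^*))\cdot(d^k-d^*),\qquad R_k=4\eta\delta_k+\sqrt\gamma\,\sigma_k,$$

and, for $k\ge1$,

$$\omega_k=(\nabla E(d^k)-\nabla E(d^*))\cdot(d^k-d^*)-4\delta_k^2\ge0.$$

Subtract the equilibrium equation from (10), multiply by $d^{k+1}-d^*$, and use (7). This gives

$$\sigma_{k+1}^2+4\delta_{k+1}^2+\omega_{k+1}\le R_k\delta_{k+1}.$$

Hence $\delta_{k+1}\le R_k/4$ and

$$\sigma_{k+1}^2+(2\delta_{k+1}-R_k/4)^2\le R_k^2/16-\omega_{k+1}.$$

The Cauchy–Schwarz inequality now yields

$$R_{k+1}\le\tfrac12\eta R_k+\sqrt{4\eta^2+\gamma}\,\sqrt{R_k^2/16-\omega_{k+1}}\le\theta R_k. \tag{11}$$

The number $\theta$ is the larger root of $\theta^2=\eta\theta+\gamma/16$. Thus $\theta<1$ when $\kappa<1$, which settles that case.

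If $\kappa=1$, then $\theta=1$, the sequence $R_k$ decreases to a limit, and (11) forces $\omega_k\to0$. Each coordinate contributes to $\omega_k$ a term that vanishes at $d_n^*$ and increases strictly away from it on either side. Therefore $d^k\to d^*$. ∎

The averaged form of successive approximations needs one fixed demand assignment per iteration:

$$d^{k+1}=d^k+\alpha_k\,(H(d^k)-d^k),\qquad 0<\alpha_k\le1. \tag{12}$$

Assume that every $c_\ell$ is Lipschitz on $[0,\sum_nD_n]$, as is the case for the continuously differentiable costs of [1]. The first inequality in (8) then bounds $|\Delta c|^2$ by a constant times $\Delta u\cdot\Delta d$. Since $u$ and $v$ are Lipschitz functions of the link costs, there is an $M>0$ with $\|\Delta z\|_*\le M\|\Delta d\|$.

The proof below uses the usual gap function for logit dynamics (see Hofbauer and Sandholm [19]). Inequality (9) takes the place of monotonicity of the costs.

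**Theorem 6.** Suppose the link costs are Lipschitz and (7) holds. Let $d^0\in\mathcal D$ be arbitrary.

i) If $\kappa\le1$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then (12) converges to $d^*$.

ii) If $\kappa<1$ and $\alpha_k=\alpha\le\min\{1,8(1-\kappa)/M^2\}$, then $\|d^k-d^*\|^2=O\big((1-\alpha(1-\kappa)/2)^k\big)$.

*Proof.* Let $\psi(z)=\sum_nD_n\log(1+\exp(-z_n))$ and

$$V(d)=E(d)+z(d)\cdot d+\psi(z(d)).$$

Fix $d$, and write $z=z(d)$, $h=H(d)-d$ and $d^+=d+\alpha h$.

The function $\zeta\mapsto E(\zeta)+z\cdot\zeta+\psi(z)$ is strongly convex with modulus 4, and has minimum zero at $H(d)$. Hence $V(d)\ge2\|h\|^2$, strictly if $h\ne0$, and $V$ vanishes only at $d^*$. The value of this function at $d^+$ is at most

$$(1-\alpha)V(d)-2\alpha(1-\alpha)\|h\|^2.$$

We have $\nabla\psi(z)=-H(d)$, and the Hessian of $\psi$ is at most $\operatorname{diag}(D_n/4)$. Replacing $z$ by $z(d^+)=z+\Delta z$ therefore adds at most

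$$-(1-\alpha)\,\Delta z\cdot h+\tfrac18\|\Delta z\|_*^2\le\big(4\kappa\alpha(1-\alpha)+\tfrac18\alpha^2M^2\big)\|h\|^2,$$

by (9). Since $(1-\alpha)(4\kappa-2)\le2\kappa$, it follows that

$$V(d^+)\le(1-\alpha)V(d)+\alpha\big(2\kappa+\tfrac18\alpha M^2\big)\|h\|^2. \tag{13}$$

For i), fix $\varepsilon>0$. On the compact set where $V\ge\varepsilon$, the function $V-2\|h\|^2$ has a positive lower bound. For large $k$, (13) shows that $V$ falls by at least a fixed multiple of $\alpha_k$ at each step taken from this set. Elsewhere it rises by $o(1)$ at most. Hence $\limsup V(d^k)\le\varepsilon$, and so $d^k\to d^*$.

For ii), (13) and $\|h\|^2\le V/2$ give $V(d^+)\le(1-\alpha(1-\kappa)/2)V(d)$. Moreover $F(H(d))=z(H(d))-z(d)$ has dual norm at most $M\|h\|$. The last inequality in the proof of Theorem 3 then gives

$$\|d-d^*\|\le\Big(1+\frac{M}{4(1-\kappa)}\Big)\|h\|,$$

and the result follows. ∎

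## Discussion

The conditions of [1] can fail far inside the range covered here. Let the cars of $N$ pairs, each with demand $D$, share one link of slope $\mu$ that lies on the bus route of the first pair only. Let all other slopes be negligible, and take $\beta_1=\beta_2=\beta$. Then $\Lambda$ is about $\beta D\mu$ for every $N$. However, the Jacobian of $v$ has norm of order $\mu\sqrt N$, and that of $u-v$ has row sums of order $\mu N$. At an equilibrium with equal modal shares, the hypotheses of Theorems 3 and 4 of [1] both fail for large $N$, however small $\Lambda$ is. Conversely, those hypotheses are local, and they may hold in particular instances that our bound does not cover.

In summary, when $\rho>1/2$ we have determined which two-way single-origin layouts have a unique equilibrium at every level of congestion. When $\beta_1=\beta_2$ and some O/D pair of a two-way layout is joined by a bridge, 16 is exactly the largest bound on $\Lambda$ that guarantees uniqueness. Florian's algorithm converges globally up to and including that value.

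Three questions are not settled here. For $\rho\le1/2$ we have proved only the sufficiency of the topological condition. For several origins, the ring example shows that a different criterion is needed. Finally, Theorem 1 asserts uniqueness only, and does not imply that (10) or (12) converges when $\kappa>1$.
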